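# Instability of the adaptive parallel tempering algorithm without projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the adaptive parallel tempering algorithm of Miasojedow, Moulines and Vihola projects the adapted parameters onto compact sets. The algorithm was expected to be stable without these projections. We prove two results to the contrary.

The first concerns the default algorithm with a common step size $(n+1)^{-\xi}$, $1/2<\xi<1$, and targets whose log-density is $C^1$ and of quadratic order at infinity. From every initial condition, all moments of the estimate of $\mathbb E|X|^2$ above an explicit order grow like $\exp(\Theta(n^{1-\xi}))$. With the published tuning, this includes the bias up to dimension 51 and the mean square error up to dimension 102.

The second concerns the variant with a common covariance estimate, two levels, and scalings adapted sufficiently slowly. For a class of one-dimensional targets containing the standard Gaussian, the strong law of large numbers and the convergence of the temperature both fail with positive probability.

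## 1. Introduction

An adaptive Markov chain Monte Carlo sampler estimates integrals with respect to a density $\pi$ while tuning its kernel from its own output. Its analysis is much easier when the tuning parameters stay in a compact set, and this is commonly enforced by projection; see [5] for a recent account. A suitable compact set is rarely known in advance, so implementations tend to omit the projection.

This omission has been justified in several cases, under conditions on the target. The adaptive Metropolis algorithm [3] needs no upper bound on its covariance [11], and sometimes no lower bound [13]. There are also stability results for scalings tuned by the acceptance rate [12, 1], and for slowly expanding constraint sets [2]. The non-ergodic adaptive samplers known to us, such as those in [10, 6] and [1, Section 1], use rules designed to display a failure.

Miasojedow, Moulines and Vihola [8] combine covariance and scaling adaptation with a third recursion, which tunes the temperatures of a parallel tempering sampler. With projections, they prove a strong law of large numbers and convergence of the temperatures [8, Theorems 5 and 10]. They state their belief that the algorithm is stable without projections [8, Section 2.4], and they run their experiments without them.

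We show that the combination can be unstable even for Gaussian targets. Theorem 1 gives exponentially diverging moments for the default algorithm, including the targets and tuning of the mixture experiments in [8]. It does not exclude almost sure convergence. Theorem 2 does exclude it for the common-covariance variant of [8], with two levels in dimension one, when the step size exponent of the scalings is sufficiently larger than that of the covariance.

Both results rest on what control engineers call integrator windup. If two chains stay close together, their swaps are accepted however far apart the temperatures are, and the temperature keeps rising. The hot chain then sees a flat target, and its covariance estimate explodes before the temperature can come down.

Three ingredients have precedents. Vihola [13] showed that the adaptive Metropolis covariance grows on a flat target. Hutzenthaler, Jentzen and Kloeden [4] obtained divergent moments of the Euler scheme from a rare event followed by explosive growth. Nüsken and Reich [9] observed that particles whose noise is scaled by their empirical covariance do not preserve the target without a correction. In Theorem 2, this last effect makes the two chains coalesce.

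Section 2 recalls the algorithm, Section 3 states the results, and Section 4 applies them to examples. The proofs are in Section 5.

## 2. Algorithm

### 2.1. Parallel tempering step

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $\min U=0$. There are $L\ge2$ levels, with states $X_n^{(\ell)}$, proposal covariances $\Sigma_n^{(\ell)}=\exp(T_n^{(\ell)})\Gamma_n^{(\ell)}$ and inverse temperatures
$$\beta_n^{(1)}=1,\qquad \beta_n^{(\ell+1)}=\beta_n^{(\ell)}\exp(-\exp\rho_n^{(\ell)}).$$
Put $\Delta_n^{(\ell)}=\beta_n^{(\ell)}-\beta_n^{(\ell+1)}$. Step $n$ uses independent variables: $J_n$ uniform on $\{1,\dots,L-1\}$, standard Gaussian vectors $Z_n^{(1)},\dots,Z_n^{(L)}$, and standard exponentials $E_n^{(0)},\dots,E_n^{(L)}$.

First, the states at levels $J_n$ and $J_n+1$ are swapped if
$$\Delta_{n-1}^{(J_n)}\big[U(X_{n-1}^{(J_n+1)})-U(X_{n-1}^{(J_n)})\big]\le E_n^{(0)}.$$
Call the result $\bar X_{n-1}$. Each level then proposes $Y_n^{(\ell)}=\bar X_{n-1}^{(\ell)}+(\Sigma_{n-1}^{(\ell)})^{1/2}Z_n^{(\ell)}$ and accepts if
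$$\beta_{n-1}^{(\ell)}\big[U(Y_n^{(\ell)})-U(\bar X_{n-1}^{(\ell)})\big]\le E_n^{(\ell)}.$$
This gives $X_n$. A state followed through the swaps will be called a *particle*.

### 2.2. Adaptation without projections

Let $\alpha\in(0,1)$ be the desired acceptance rate, and set
$$\varpi_n^{(\ell)}=1\wedge e^{-\Delta_{n-1}^{(\ell)}[U(X_n^{(\ell+1)})-U(X_n^{(\ell)})]},\qquad a_n^{(\ell)}=1\wedge e^{-\beta_{n-1}^{(\ell)}[U(Y_n^{(\ell)})-U(\bar X_{n-1}^{(\ell)})]}.$$
The temperatures and scalings follow
$$\rho_n^{(\ell)}=\rho_{n-1}^{(\ell)}+\gamma_{n,1}(\varpi_n^{(\ell)}-\alpha),\qquad T_n^{(\ell)}=T_{n-1}^{(\ell)}+\gamma_{n,3}(a_n^{(\ell)}-\alpha).\tag{1}$$
The default algorithm has a separate covariance estimate at each level. Writing $x^{\otimes2}=xx^\top$,
$$\begin{aligned}\Gamma_n^{(\ell)}&=(1-\gamma_{n,2})\Gamma_{n-1}^{(\ell)}+\gamma_{n,2}(X_n^{(\ell)}-\mu_{n-1}^{(\ell)})^{\otimes2},\\ \mu_n^{(\ell)}&=(1-\gamma_{n,2})\mu_{n-1}^{(\ell)}+\gamma_{n,2}X_n^{(\ell)}.\end{aligned}\tag{2}$$
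These are equations (14) and (18)–(20) of [8] with the projections removed.

### 2.3. Common covariance adaptation

The variant [8, (23)–(24)] uses $\Gamma_n^{(\ell)}=\Gamma_n$ at all levels, where
$$\begin{aligned}\Gamma_n&=(1-\gamma_{n,2})\Gamma_{n-1}+\frac{\gamma_{n,2}}L\sum_\ell(X_n^{(\ell)}-\mu_{n-1})^{\otimes2},\\ \mu_n&=(1-\gamma_{n,2})\mu_{n-1}+\frac{\gamma_{n,2}}L\sum_\ell X_n^{(\ell)}.\end{aligned}\tag{3}$$

## 3. Theoretical results

### 3.1. Definitions and assumptions

Initial values are deterministic, with positive definite covariances. The step sizes are $\gamma_{n,i}=(n+1)^{-\xi_i}$ with $\xi_i\in(1/2,1)$, which belong to the family recommended in [8]. The letters $c,C$ denote positive constants that may change from line to line.

**(B1)** $U$ is $C^1$, $c|x|^2-C\le U(x)\le C(1+|x|^2)$, and $\xi_1=\xi_2=\xi_3=\xi$.

**(B2)** $d=1$ and $L=2$. The function $U$ is $C^1$, even and non-decreasing on $[0,\infty)$, with $cx\le U'(x)\le Cx^p$ for some $p\ge1$ and all large $x$. Moreover,
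$$\xi_2\le\xi_1<\xi_3\qquad\text{and}\qquad \xi_3-\xi_2>\alpha .$$

### 3.2. Divergence of moments

Let $S_n=n^{-1}\sum_{k=1}^n|X_k^{(1)}|^2$.

**Theorem 1.** *Assume (B1), and consider the algorithm (1)–(2) with any $d\ge1$, $L\ge2$ and initial values. Put*
$$\nu=\frac{2-\xi}{1-\xi},\qquad q_0=\frac{d\,(1+2\alpha)}{2\alpha\,(\alpha^{-\nu}-1)}.$$
*For every $q>q_0$ there are $c,C>0$ such that, for all large $n$,*
$$\exp(cn^{1-\xi})\le\mathbb E[S_n^q]\le\exp(Cn^{1-\xi}).$$

*Remark.* Suppose that $\pi$ also satisfies assumption (A1) of [8]. With fixed projections, $S_n$ converges in every $L^q$, by [8, Theorem 5 and Lemma 21]. The projected and unprojected algorithms agree until a projection first acts. By Fatou's lemma, the lower bound in Theorem 1 therefore also holds for the supremum of $\mathbb E[S_n^q]$ over all constraint sets. So for $q>q_0$ no bound on the $L^q$ error can be uniform in both time and these sets.

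### 3.3. Failure of the strong law of large numbers

**Theorem 2.** *Assume (B2), consider the algorithm (1), (3), and let $\varepsilon=(\xi_3-\xi_2-\alpha)/10$. For all initial values, the following hold together with positive probability.*

1. *$\liminf_n\beta_n^{(2)}=0$ and $\limsup_n\beta_n^{(2)}=1$.*
2. *For infinitely many $N$, the chain $X_n^{(1)}$ is constant on $N\le n\le N^{1+\varepsilon}$. Consequently,*
$$\limsup_{n\to\infty}\Big|\frac1n\sum_{k=1}^n\mathbf 1\{X_k^{(1)}>0\}-\pi\big((0,\infty)\big)\Big|=\frac12 .$$

*The probability can be made arbitrarily close to one by the choice of the initial values.*

*Remark.* The targets and step sizes in (B2) satisfy assumptions (A1)–(A3) of [8]. We do not settle whether the strong law can fail with the separate estimates (2), or with three equal exponents.

## 4. Examples

### 4.1. Mixture of Gaussians

The experiments in [8, Section 4.1] use Gaussian mixtures in dimensions 2 and 8, with $\alpha=0.234$ and $\xi=0.6$. Assumption (B1) holds, $\nu=3.5$ and $q_0<d/51$. With this tuning and separate covariances, the bias of $S_n$ grows like $\exp(\Theta(n^{0.4}))$ for $d\le51$, and so does its mean square error for $d\le102$.

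These are asymptotic statements in exact arithmetic. The events used in the proof are very rare, so there is no conflict with the good behaviour observed in [8].

### 4.2. A single Gaussian

Theorem 2 applies to $N(0,1)$ with $\alpha=0.234$ and $(\xi_1,\xi_2,\xi_3)=(0.6,0.6,0.9)$.

A narrow target can make failure likely. Take $\Gamma_0=1$, $\mu_0=0$, $\rho_0=1$, $T_0=(0,3)$ and $X_0=(0,x_0)$. Rescaling the initial values at the end of Section 5.5 gives the following. For each $\eta>0$ there is an $x_0>0$ such that, for the target $N(0,s^2)$ and all small $s$, the conclusions of Theorem 2 hold with probability at least $1-\eta$.

## 5. Proofs

Let $\mathcal F_n$ be generated by the first $n$ steps, and let $t_i(n)=\sum_{k\le n}\gamma_{k,i}\sim n^{1-\xi_i}/(1-\xi_i)$. We use the following bounds without comment.

- We have $-\alpha t_1(n)-C\le\rho_n^{(\ell)}\le(1-\alpha)t_1(n)+C$. The same holds for $T_n^{(\ell)}$ with $t_3$.
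- For $k\le n$, $\|\Gamma_n^{(\ell)}\|\ge ce^{-(t_2(n)-t_2(k))}\|\Gamma_k^{(\ell)}\|$, in operator norm.
- We have $\Delta_n^{(\ell)}\asymp\beta_n^{(\ell)}(1\wedge\exp\rho_n^{(\ell)})$.

### 5.1. Proof of Theorem 1

Write $t=t_1=t_2=t_3$, and call levels $2,\dots,L$ *upper*. We prescribe the first $m$ steps and then let the algorithm run freely. Asymptotics refer to $m\to\infty$. Put
$$A=(1-\alpha)\sum_{k\le m}t(k)\asymp m^{2-\xi},\qquad M=(\alpha^{-\nu}-1)A.$$
Let $x_*$ minimise $U$, and let $F$ be the event that

- $J_n=1$ for all $n\le m$;
- $Y_1^{(1)}$ and $Y_1^{(2)}$ lie within $1/m$ of $x_*$ and are accepted;
- $E_n^{(1)}\le m^{-2}$ and $|Z_n^{(2)}|\le m^{-3}e^{-(1-\alpha)t(n)/2}$ for $2\le n\le m$.

**Lemma 3.** *We have $\mathbb P(F)\ge\exp(-dA/2-o(A))$. On $F$, for $1\le n\le m$,*
$$U(X_n^{(1)})+U(X_n^{(2)})\le C/m,\qquad \rho_n^{(1)}=(1-\alpha)t(n)+O(1).$$

*Proof.* Independence gives $\mathbb P(F)\ge\exp(-dA/2-Cm\log m)$. While the two states stay in $\{U\le1\}$, the matrix $\Gamma^{(2)}$ is bounded, so level 2 moves by at most $Cm^{-3}$ per step. A move at level 1 raises $U$ by at most $m^{-2}$. Induction gives the first bound. Hence $\varpi_n^{(1)}\ge1-C/m$, which gives the second. ∎

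**Lemma 4.** *There are a constant $C_1$ and a stopping time $\tau\ge m$ such that, given $F$, with probability $1-o(1)$,*
$$t(\tau)\le C_1A,\qquad \log|X_\tau^{(2)}|^2\ge\frac{\alpha M}{1+2\alpha}-o(A),$$
*and*
$$\Delta_\tau^{(1)}\big[U(X_\tau^{(2)})-U(X_\tau^{(1)})\big]\le4\log\tau .\tag{4}$$

*Proof.* Call a step $n>m$ *regular* if, for all $\ell$,
$$|Z_n^{(\ell)}|\le\log n,\qquad n^{-3}\le E_n^{(\ell)}\le3\log n,\tag{5}$$
$$|Y_n^{(\ell)}|^2\ge n^{-6}\big(|\bar X_{n-1}^{(\ell)}|^2\vee\|\Sigma_{n-1}^{(\ell)}\|\big),\qquad |Y_n^{(\ell)}-\mu_{n-1}^{(\ell)}|^2\ge n^{-6}\|\Sigma_{n-1}^{(\ell)}\|.\tag{6}$$
A step is irregular with conditional probability $O(n^{-3})$. For (6), project on a leading eigenvector or on $\bar X_{n-1}^{(\ell)}$. In the latter case, use that a normal law with mean $u>0$ has density at most $C/u$ on $[-u/2,u/2]$, whatever its variance.

For $n\le m$ we require only (5), at levels $\ell\ge3$, with $m$ in place of $n$ in the bounds. Given $F$, all steps are regular with probability $1-o(1)$. Steps 1–3 below are pathwise on this event.

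*Step 1: the upper levels explode.* The largest of $1$, $|X_n^{(\ell)}|^2$, $|\mu_n^{(\ell)}|^2$ and $\|\Gamma_n^{(\ell)}\|$ grows by a factor at most $Ce^{t(n)}\log^2(n\vee m)$ per step. Thus, for fixed $K$, all states and upper proposals up to time $Km$ satisfy
$$U\le e^{C_KA}.\tag{7}$$
Let $m'$ be the last $n$ with $t(m)-\alpha t(n)\ge3\log m$, so that $m'/m\to\alpha^{-1/(1-\xi)}$. For $\sqrt m\le n\le m'$, Lemma 3 gives $\rho_{n-1}^{(1)}\ge2\log m$, and hence $\beta_{n-1}^{(2)}\le e^{-m^2}$. By (7), all upper proposals in these steps are accepted, and $a_n^{(\ell)},\varpi_n^{(\ell)}\ge1-m^{-3}$ for $\ell\ge2$.

It follows that $T_n^{(\ell)}=(1-\alpha)t(n)-o(t(m))$ for $\ell\ge2$ and $m\le n\le m'$. If $L\ge3$, it also follows that $\rho_{m'}^{(2)}\ge ct(m)$. By (2) and (6),
$$\log\|\Gamma_n^{(\ell)}\|\ge\log\|\Gamma_{n-1}^{(\ell)}\|+T_{n-1}^{(\ell)}-7\log n\qquad(\ell\ge2,\ m<n\le m').$$
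Since $\log\|\Gamma_m^{(\ell)}\|\ge-t(m)-C$, summation gives
$$\log\|\Gamma_{m'-1}^{(\ell)}\|\ge M-o(A)\qquad(\ell\ge2).\tag{8}$$
With (6), it also gives a constant $C_0$ such that all upper states satisfy $\log|x|^2\ge t(m)$ at the times $m+C_0,\dots,m'$.

*Step 2: definition of $\tau$ and an upper bound.* Let $\tau$ be the first time from $m+C_0$ on at which (4) holds. Between $m+C_0$ and $\tau$, levels 1 and 2 do not swap, and $\varpi_n^{(1)}\le n^{-3}$ for $n<\tau$. Therefore
$$\rho_n^{(1)}=t(m)-\alpha t(n)+O(1),\qquad U(X_n^{(1)})\le n^2\qquad(m\le n\le\tau).\tag{9}$$
In the first $C_0$ of these steps we used $\Delta^{(1)}\ge1/2$. Step 1 now shows that $\tau>m'$.

Fix $K$ so large that (9) gives $\beta_n^{(2)}\ge1/2$ for $Km\le n\le\tau$. In this range, step $k$ raises $U(X^{(2)})$ by at most $3(2+1/\Delta_{k-1}^{(2)})\log k$. The term with $\Delta^{(2)}$ is absent if $L=2$.

Each step lowers $\rho^{(2)}$ by at most $\alpha\gamma_{k,1}$. So (9) gives $\rho_k^{(2)}\ge\rho_n^{(1)}+ct(m)$ for $m'\le k\le n\le\tau$. Together with (7), this yields
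$$\Delta_n^{(1)}U(X_n^{(2)})\le e^{\rho_n^{(1)}}\big(e^{C_KA}+n^2\big)+n^2e^{-ct(m)}\qquad(Km\le n\le\tau).$$
The first $n$ with $\alpha t(n)\ge2C_KA$ is polynomial in $m$, and the right side would be $o(1)$ there. Hence $t(\tau)\le C_1A$, and $\log\tau=O(\log m)$.

*Step 3: a lower bound on $\tau$.* The state $X_\tau^{(2)}$ was proposed at an upper level in a step between $m'$ and $\tau$. By (6) and (8),
$$\log|X_\tau^{(2)}|^2\ge M-(1+\alpha)t(\tau)-o(A).$$
By (4) and (9), the left side is at most $\alpha t(\tau)+o(A)$. Thus $(1+2\alpha)t(\tau)\ge M-o(A)$, and (9) gives
$$-\log\Delta_\tau^{(1)}\ge\frac{\alpha M}{1+2\alpha}-o(A).\tag{10}$$

*Step 4: the state at time $\tau$ is still large.* Define the *depth* of an upper particle $x$ at time $n$ as $-\log[\Delta_n^{(1)}(1+U(x))]$. All depths are negative at time $m'$. Before $\tau$, the particle at level 2 has negative depth. By (6), a regular step raises any depth by at most $\lambda=C\log m$.

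Start at a time $k\in[m',\tau)$, and call a particle *deep* at time $k+i$ if its depth exceeds $i\lambda$. During regular steps, no new particle becomes deep. Let $\ell\ge3$ be the lowest level holding a deep particle. With probability $1/(L-1)$ the next swap is proposed between levels $\ell-1$ and $\ell$, and it is then accepted. Such a step lowers either $\ell$ or the number of deep particles.

Hence, with conditional probability at least $L^{-L^2}$, one of three things happens within $L^2$ steps: $\tau$ is reached, a step is irregular, or all depths are at most $L^2\lambda$. Take a union bound over the polynomially many starting times. With probability $1-o(1)$, the maximal depth never exceeds $L^2\lambda$ for $\log^2m$ consecutive steps before $\tau$. The depth of $X_\tau^{(2)}$ is then at most $C\log^3m$, and (10) completes the proof. ∎

*Proof of Theorem 1.* Work on $F$ and the event of Lemma 4, which belongs to $\mathcal F_\tau$. With conditional probability at least $\tau^{-4}/(2L)$, step $\tau+1$ swaps levels 1 and 2 and then proposes at level 1 a point of no smaller norm. In that case $|X_{\tau+1}^{(1)}|\ge|X_\tau^{(2)}|$. Thus, whenever $t(n-1)\ge C_1A$,
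$$\mathbb E[S_n^q]\ge n^{-q}\exp\Big[\Big(\frac{q\alpha(\alpha^{-\nu}-1)}{1+2\alpha}-\frac d2-o(1)\Big)A\Big].$$
The coefficient of $A$ is positive for $q>q_0$. Given $n$, take the largest admissible $m$. Then $A\asymp n^{1-\xi}$, which proves the lower bound.

The upper bound follows from
$$U(X_n^{(1)})\le U(X_0^{(1)})+Ce^{\alpha t(n)}\sum_{k\le n}\big(E_k^{(0)}+E_k^{(1)}\big).\qquad∎$$

### 5.2. Preliminaries for Theorem 2

Assume (B2) from now on. We show that the algorithm can repeat the following cycle for ever. A huge covariance makes both levels reject, so the scalings become tiny. When the covariance has decayed, the particles freeze. While the scalings recover, the particles coalesce and the temperature winds up. The hot particle then escapes, and the covariance is huge again.

Fix a large $n_0$. Until the end of Section 5.4, we condition on the event
$$|Z_n^{(\ell)}|\le\log n,\qquad E_n^{(\ell)}\le3\log n\qquad\text{for all }\ell\text{ and all }n>n_0,\tag{11}$$
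which has probability $1-O(n_0^{-2})$. The variables stay independent, and each $Z_n^{(\ell)}$ stays symmetric and unimodal. Moreover $\mathbb P(E_n^{(\ell)}\ge u)\le e^{-u}$ and $\mathbb P(E_n^{(\ell)}<u)\le2u$ for $u\ge0$.

For a starting time $N\ge n_0$, *with high probability* (w.h.p.) means with probability at least $1-C(\log N)^{-1/2}$ given $\mathcal F_N$. Constants depend on the initial values only through $\rho_0$, $T_0$ and a lower bound on $\Gamma_0$. We use the following event, which holds w.h.p., without conditioning on it:
$$E_n^{(2)}\ge n^{-3},\qquad |Y_n^{(\ell)}|\ge n^{-3}\sigma_{n-1}^{(\ell)}\qquad(n>N),\tag{12}$$
where $\sigma_n^{(\ell)}=(\Sigma_n^{(\ell)})^{1/2}$.

Drop the superscripts of $\rho$, $\Delta$ and $\varpi$, and write
$$\sigma_n=\sigma_n^{(2)},\qquad\theta_n=\exp T_n^{(2)},\qquad g_n=T_n^{(2)}-T_n^{(1)},$$
$$r_n^2=(X_n^{(1)})^2+(X_n^{(2)})^2,\qquad D_n=X_n^{(2)}-X_n^{(1)},\qquad z_n=\tfrac12(X_n^{(1)}+X_n^{(2)}).$$
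Put $G_n(z)=\Gamma_n+2(\mu_n-z)^2$, $G_n=G_n(0)$ and $\kappa=(\xi_3-\xi_1)/3$. Note that $\log n\ll t_3(n)\ll t_1(n)\le t_2(n)$, and that
$$U(y)-U(x)\ge c(y^2-x^2)-C\qquad(|y|\ge|x|).\tag{13}$$
With $\gamma=\gamma_{n,2}$, the following hold for $n>n_0$.

- **(P1)** A proposal that does not increase the modulus is accepted, so $|X_n^{(\ell)}|\le|Y_n^{(\ell)}|$. If $|X_n^{(1)}|\ge|X_n^{(2)}|$, the next swap is accepted.
- **(P2)** If $\rho_{n-1}\le-1$, then $\beta_{n-1}^{(2)}\ge1/2$, and step $n$ raises the square of each particle by at most $C\log n$.
- **(P3)** $\Gamma_n\ge(1-\gamma)\Gamma_{n-1}+\gamma D_n^2/4$ and $\sigma_n^2\ge(1-2\gamma)\sigma_{n-1}^2$.
- **(P4)** $G_n(z)\le(1-\gamma)G_{n-1}(z)+\gamma[2(z_n-z)^2+D_n^2/4]$. In particular, $G_n\le(1-\gamma)G_{n-1}+\gamma r_n^2$.
- **(P5)** $G_n\le n\Gamma_n+4(X_n^{(1)})^2$.

The first three are immediate. For (P4), combine $\gamma\le1/2$ with the identities
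$$\Gamma_n=(1-\gamma)\Gamma_{n-1}+\gamma\big[(z_n-\mu_{n-1})^2+D_n^2/4\big],$$
$$(\mu_n-z)^2=(1-\gamma)(\mu_{n-1}-z)^2+\gamma(z_n-z)^2-\gamma(1-\gamma)(z_n-\mu_{n-1})^2.$$
For (P5), use $(X_n^{(1)}-\mu_{n-1})^2\le2\Gamma_n/\gamma$ and $(\mu_n-\mu_{n-1})^2\le\gamma\Gamma_n$.

The first lemma shows that large proposals bring both particles well within the proposal scale.

**Lemma 5.** *Let $k\ge n_0$, let $w$ be $\lceil\sqrt k\rceil$ or $\lceil\log^3k\rceil$, and put $\lambda=w/\log^2k$. Suppose $\sigma_k\ge w^2$ and $r_k\le\lambda\sigma_k$. Outside an event of conditional probability $k^{-3}$, either $\rho_n>-1$ for some $n\in[k,k+w)$, or $r_{k+w}\le2\sigma_{k+w}/\lambda$.*

*Proof.* Stop if $\rho_n>-1$. By (P3), $\sigma_n\ge(1-o(1))\sigma_j$ for $k\le j\le n\le k+w$. In a given step, let $y$ be the particle at level 2 and $\sigma$ the current scale. We distinguish two cases.

- If $|y|>\sigma$, call the step *distant*. With probability at least $c$, it lowers $|y|$ by at least $\sigma/2$.
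- Otherwise call it *near*. With probability at least $c/\lambda$ it is a *hit*, meaning that the proposal has modulus at most $\sigma/\lambda$.

By (P2), the increases of a particle's modulus total at most $Cw\sqrt{\log k}\le\sigma_k$. So at most $16\lambda$ distant steps succeed. Except with probability $e^{-cw}$, there are at most $w/10$ distant steps. Except with further probability $e^{-c\log^2k}$, some particle is hit in the first $w/5$ steps.

Suppose that the other particle has the larger modulus at all times from then on. By (P1), it is at level 2 in at least one of any two consecutive steps. It therefore makes at least $w/4$ near steps, and is also hit except with probability $e^{-c\log^2k}$.

Whether or not this supposition holds, (P2) shows that both particles end with square at most $(1+o(1))\sigma_{k+w}^2/\lambda^2+Cw\log k\le2\sigma_{k+w}^2/\lambda^2$. ∎

The next lemma uses the familiar pairing of inward and outward moves; cf. [7].

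**Lemma 6.** *Let $V_n=\exp|X_n^{(1)}|+\exp|X_n^{(2)}|$. If $\rho_n\le-1$, then $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n+C$, whatever the proposal scales.*

*Proof.* Swaps preserve $V$. Choose $x_1$ with $U'\ge4$ on $[x_1,\infty)$, and consider a particle at $x\ge0$. If $x<x_1$, its expected contribution is bounded, by (13).

If $x\ge x_1$, a proposal $\pm(x+u)$ is accepted with probability at most $e^{-2u}$. For $u\le x$, pair it with $\pm(x-u)$, which has at least the same proposal density. The pair contributes a non-positive amount, since $(e^u-1)e^{-2u}\le1-e^{-u}$. For $u>x$, the contribution is at most $e^{x-u}\le1$. ∎

We also need to propagate the inequality
$$G_n\le e^{2t_3(n)}(X_n^{(2)})^2.\tag{14}$$

**Lemma 7.** *Assume (12), $|X_{n-1}^{(1)}|\vee|X_n^{(1)}|\le n$ and $\Gamma_{n-1}\ge e^{2t_3(n)}$. Then (14) holds at $n$ if $X_n^{(2)}=Y_n^{(2)}$. It also holds at $n$ if it holds at $n-1$ and $X_n^{(2)}=X_{n-1}^{(2)}$.*

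*Proof.* By (P4), $G_n\le G_{n-1}\vee r_n^2\le G_{n-1}\vee2(X_n^{(2)})^2$. This proves the second claim. For the first, (P5) and (12) give $G_{n-1}\le2n\Gamma_{n-1}\le2n^7e^{t_3(n)}(X_n^{(2)})^2$. ∎

The algorithm is *dispersed* at time $N$ if (14) holds at $N$ and
$$\rho_N\le-1,\qquad|X_N^{(1)}|\le N,\qquad\log|X_N^{(2)}|\ge N^{1-\xi_2+\varepsilon},\qquad r_N\le\sigma_N\sqrt N/\log^2N.$$
It is *quiet* at time $N$ if
$$N^{-14}\le\theta_N\le2N^{-14},\qquad\rho_N\ge-\log N,\qquad r_N\le\log^8N,\qquad G_N(z_N)\le D_N^2\vee N^{-8}.$$

### 5.3. From a dispersed state to a quiet state

**Proposition 8.** *Suppose that the algorithm is dispersed at $N$ and $g_N\ge1$. W.h.p. it is quiet at a stopping time $N'\ge N^{1+\varepsilon}$, with $g_{N'}\wedge2\ge(g_N\wedge2)-N^{-\kappa}$. On the same event, $X_n^{(1)}$ is constant on $[N,N^{1+\varepsilon}]$, and $\rho_n\le-\log N$ for some $n\in[N,N']$.*

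*Proof.* We may assume (12) and the conclusion of Lemma 5 for all $k\ge N$.

*Step 1: the cold chain is stuck.* Put $\alpha'=\alpha(1+\alpha)$. Let $n_1$ be the first $n\ge N$ with $(X_n^{(2)})^2\le e^{\alpha't_1(n)}$.

Suppose $N\le n<n_1$ and $X_n^{(1)}=X_N^{(1)}$. Since $\Delta_{n-1}\wedge\Delta_n\ge ce^{-\alpha t_1(n)}$, we have $\varpi_n\le n^{-3}$ and the next swap is rejected. By (P3), both proposal variances exceed $e^{\alpha t_1(n)}$. By (11) and (12), the next proposal at level 1 is rejected as well. By induction, $X^{(1)}$ is constant on $[N,n_1]$ and $\rho$ decreases before $n_1$. Lemma 7 gives (14) on $[N,n_1]$.

Since $t_2(N^{1+\varepsilon})=o(N^{1-\xi_2+\varepsilon})$, every proposal in the steps $N<n\le N^{1+\varepsilon}$ satisfies $\log|Y|\ge\frac12N^{1-\xi_2+\varepsilon}\gg t_1(n)$. Hence $n_1>N^{1+\varepsilon}$. If $n_1$ is finite, it follows that
$$\rho_{n_1}=-(\alpha+o(1))t_1(n_1),\qquad\log G_{n_1}\le(\alpha'+o(1))t_1(n_1).\tag{15}$$

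*Step 2: the covariance and the hot scaling decrease.* Let $M\ge n_1$ be the first time with $\sigma_M<M^2$ or $\rho_M>-1$. Apply Lemma 5 on consecutive windows of length $\lceil\sqrt k\rceil$, and (P2) within each window. This gives
$$r_n\le C\sigma_nn^{-1/2}\log^2n\qquad(N+\lceil\sqrt N\rceil\le n\le M).\tag{16}$$
The proposal density is at most $C/\sigma_n^{(\ell)}$. By (13), therefore, $\mathbb E[a_{n+1}^{(\ell)}\mid\mathcal F_n]\le C(1+r_n)/\sigma_n^{(\ell)}$ for $n<M$. So the sum
$$\sum_{N<n\le M}\gamma_{n,3}\big(a_n^{(2)}+a_n^{(1)}\mathbf 1\{g_{n-1}\le3\}\big)$$
has expectation $O(N^{1/2-\xi_3}\log^2N)$, if it is stopped when (16) fails. W.h.p. it is at most $N^{-\kappa}/2$. Then $g\wedge2$ loses at most this amount, and
$$T_n^{(2)}=-(\alpha+o(1))t_3(n)\qquad(N^{1+\varepsilon}\le n\le M).\tag{17}$$

In this range $r_n^2\le\theta_nG_n=o(G_n)$. By (P4), $\log G_n$ decreases by at least $(1-o(1))\gamma_{n,2}$ per step. Since $G_n\ge\sigma_n^2\ge1$, both $M$ and $n_1$ are finite. By (15),
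$$t_1(M)-t_1(n_1)\le t_2(M)-t_2(n_1)\le(\alpha'+o(1))t_1(n_1).$$
As $\alpha-(1-\alpha)\alpha'=\alpha^3>0$, we obtain $\rho_M\le-ct_1(M)$. Thus $r_M\le\sigma_M<M^2$.

*Step 3: the proposals become small.* Let $M'=M+\lceil M^{\xi_2}\log^2M\rceil$. On $[M,M']$ we have $\rho_n\le-1$, and $r_n\le2M^2$ by (P2). Each $T^{(\ell)}$ changes by $O(M^{\xi_2-\xi_3}\log^2M)$ there. By (P5), $\theta_MG_M\le2M^5$. Hence (P4) and (17) give
$$\theta_{M'}G_{M'}\le M^{-20}.$$
In particular, $\sigma_n<\log^7n$ for some first $n\in[M,M']$. Lemma 5, on windows of length $\lceil\log^3k\rceil$, gives $r_n\le2\log^7n$ at that time. Lemma 6 and Markov's inequality then give $r_{M'}\le C\log^7M$ w.h.p.

*Step 4: the particles are frozen.* Let $N'$ be the first $n\ge M'$ with $\theta_n\ge n^{-14}$. We claim that, for $M'\le n\le N'$, we have $g_n\ge0$ and $\sigma_n\le n^{-6}$, and that each particle is within $M^{-9/2}$ of its position at time $M'$.

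We argue by induction. The earlier bounds on the scales and (11) bound the displacement. They also give $1-a_n^{(2)}\le n^{-5}$, so $g$ loses at most $M^{-4}$ in total. Finally, by (P4),
$$\sigma_n^2\le\theta_nG_n\le M^{-20}\exp\Big(-\sum_{M'<k\le n}(\gamma_{k,2}-\gamma_{k,3})\Big)+Cn^{-14}\log^{14}M\le n^{-12}.$$
This proves the claim.

Up to a summable error, $T^{(2)}$ now increases by $(1-\alpha)\gamma_{n,3}$ per step. By (17), $t_3(N')\sim t_3(M)/(1-\alpha)$. So $N'/M$ tends to a constant greater than one. Since $\xi_1<\xi_3$,
$$(1-\alpha)t_1(N')\ge(1+c)t_1(M').\tag{18}$$
Whenever $\rho_{n-1}\le-\frac12\log M$, we have $\varpi_n=1-o(1)$. Starting from $\rho_{M'}\ge-\alpha t_1(M')-C$, (18) shows that $\rho$ reaches $-\frac12\log M$ before $N'$. Until $N'$ it cannot then fall more than one step below this level. Hence $\rho_{N'}\ge-\log N'$.

Finally, (P4) with $z=z_{N'}$ gives
$$G_{N'}(z_{N'})\le Ce^{t_3(M')-ct_2(M)}+\tfrac12D_{N'}^2+CM^{-9}\le D_{N'}^2\vee(N')^{-8}.$$
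So the algorithm is quiet at $N'$. The losses of $g\wedge2$ in Steps 2–4 total at most $N^{-\kappa}$. ∎

### 5.4. From a quiet state to a dispersed state

Throughout this subsection, the algorithm is quiet at $N$ and $g_N\ge1$. Let $s(u)$ be the first $n$ with $(1-\alpha)(t_3(n)-t_3(N))\ge(u+14)\log N$. Then $s(u)-N=O(N^{\xi_3}\log N)=o(N)$, and $\theta_n\le CN^u$ on $[N,s(u)]$. Set
$$s_1=s(-\xi_3+\varepsilon),\quad s_2=s(-\xi_2-\varepsilon),\quad s_3=s(1-\xi_3+2\varepsilon),\quad s_4=s(1-\xi_3+3\varepsilon).$$
Let $R=N^{\varepsilon/(10p+10)}$ and $\delta_n=|D_n|\vee N^{-4}$. Let $\zeta$ be the first $n\ge N$ with $r_n>R$, or $\Gamma_n>2\delta_n^2$, or $n=s_2$.

For $n<\zeta$, we have $1-a_{n+1}^{(2)}\le CR^p\sigma_n\log N\le N^{-1/4}$. So, up to time $\zeta$, $T^{(2)}$ falls short of its largest possible increase by $O(N^{-1/4}\log N)$. In particular, $g$ loses at most this amount and $\sigma_n^{(1)}\le\sigma_n$. Also, $\theta_{s(u)}\asymp N^u$ if $s(u)\le\zeta$.

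Let $\chi$ be the next displacement of either particle. Given $Z$, the move is rejected with probability at most $C(2+r_n)^p\sigma_n|Z|$. So for $n<\zeta$, conditionally on $\mathcal F_n$ and the swap,
$$|\chi|\le C\sigma_n\log N,\qquad|\mathbb E\chi|\le C(2+r_n)^p\sigma_n^2,\tag{19}$$
and $\operatorname{Var}\chi\ge c\sigma_n^2$ at level 2.

We first show that the covariance follows the distance between the particles.

**Lemma 9.** *W.h.p., $\Gamma_\zeta\le2\delta_\zeta^2$.*

*Proof.* Divide time into blocks of length $\lceil3N^{\xi_2}\rceil$, and stop at $\zeta$. Suppose that a block starts at $k$ with $G_k(z_k)\le\delta_k^2$, as the first one does. While both particles are within $\delta_k/100$ of their positions at time $k$, (P4) gives
$$G_n(z_k)\le(1-\gamma_{n,2})G_{n-1}(z_k)+0.27\gamma_{n,2}\delta_k^2.$$
Hence $\Gamma_n\le\delta_k^2\le2\delta_n^2$ and $\sigma_n^2\le CN^{-\xi_2-\varepsilon}\delta_k^2$.

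By (19), the total drift of a particle in the block is at most $CN^{-\varepsilon}R^{p+1}\delta_k=o(\delta_k)$. By Azuma's inequality, a particle leaves the stated range with probability at most $C\exp(-cN^\varepsilon/\log^2N)$. If neither does, then at the end $k'$ of the block,
$$G_{k'}(z_{k'})\le2G_{k'}(z_k)+4(z_{k'}-z_k)^2\le\big[2(e^{-2}+0.27)+0.001\big]\delta_k^2\le\delta_{k'}^2,$$
since $\delta_{k'}\ge0.98\delta_k$. A union bound over the blocks completes the proof. ∎

Next we show that the particles meet. Let $\eta=\log^{-2}N$, and let $\tau$ be the first $n\ge N$ with $|D_n|(2+r_n)^p\le\eta$.

**Lemma 10.** *W.h.p., $\tau\le s_1$, $\tau<\zeta$ and $r_\tau\le R/2$.*

*Proof.* We may suppose $\tau>N$. For $n<\tau\wedge\zeta\wedge s_1$, we have $r_n\ge c\eta$ and
$$\sigma_n/r_n\le v:=CN^{(\varepsilon-\xi_3)/2}.$$
Put $e_N=Cv^2(v\log N+N^{-\xi_2})$ with $C$ large. Since $\varepsilon<1/20$, we have $(s_1-N)e_N=o(1)$. Define
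$$\psi_n=\big(\sigma_n^2-(\sigma_n^{(1)})^2\big)\,\frac{(\bar X_n^{(2)})^2-(\bar X_n^{(1)})^2}{r_n^4}.$$
By (P1), $r_{n+1}^2\le(1+u)r_n^2$, where $1+u=[(Y_{n+1}^{(1)})^2+(Y_{n+1}^{(2)})^2]/r_n^2$. Take expectations in $\log(1+u)\le u-u^2/2+u^3/3$, given $\mathcal F_n$ and the swap. The mean of $\log(r_{n+1}^2/r_n^2)$ is then at most $-\psi_n+e_N$. Thus
$$W_n=\log r_n^2+\sum_{N\le j<n}(\psi_j-e_N)$$
is a supermartingale up to $\tau\wedge\zeta\wedge s_1$, with increments $o(1)$.

The swaps cancel the negative terms $\psi_n$. If $\psi_n<0$, the particle of larger modulus is at level 1, and there are two cases.

- The move reverses the order of the moduli. Then $|\psi_n|\le Cv^3\log N\le e_N$.
- The order persists. By (P1), the next swap is accepted, so $\psi_{n+1}\ge0$. The first factor in $\psi$ decreases by at most $CN^{-\xi_2}\sigma_n^2$ in one step. The modulus of the second changes by at most $C\sigma_nr_n^{-3}\log N$. Hence $\psi_n+\psi_{n+1}\ge-e_N$.

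An unpaired last term has modulus at most $v^2$. Therefore $W_n\ge\log r_n^2-1$.

Let $\tau'$ be the minimum of $\tau$, $\zeta$, $s_1$ and the first time with $W_n\ge\log R$. Up to $\tau'$, we have $r_n\le R/2$ and $W_n\ge-C\log\log N$. By Lemma 9, $\tau'<\zeta$ w.h.p. Since $W_N\le16\log\log N$, optional stopping gives
$$\mathbb P(W_{\tau'}\ge\log R\mid\mathcal F_N)\le C\log\log N/\log N.$$

It remains to exclude $\tau'=s_1$. Expanding $(\log R-W_n)^2$ and using the supermartingale property gives
$$\mathbb E\Big[\sum_{N\le n<\tau'}(W_{n+1}-W_n)^2\,\Big|\,\mathcal F_N\Big]\le C\log^2N.$$
Call $n$ *favourable* if $|\bar X_n^{(2)}|\ge r_n/2$. By (P1) and the smallness of the moves, one of any two consecutive times is favourable.

At a favourable time, with probability at least $c$, both proposals point towards the origin, with $|Z^{(1)}|\le1$ and $1\le|Z^{(2)}|\le2$. Then $r_{n+1}^2\le r_n^2-\sigma_nr_n+5\sigma_n^2$, so $W_{n+1}-W_n\le-\sigma_n/(2r_n)$. Hence the sum of $\sigma_n^2/R^2$ over favourable $n<\tau'$ has expectation at most $C\log^2N$.

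If $\tau'=s_1$, then $|D_n|\ge c\eta R^{-p}$ for all $N\le n<s_1$. In the last $\lceil N^{\xi_3}\rceil$ steps, (P3) then gives $\Gamma_n\ge c\eta^2R^{-2p}$, while $\theta_n\ge cN^{\varepsilon-\xi_3}$. So the sum is at least $cN^\varepsilon\eta^2R^{-2p-2}\ge N^{\varepsilon/2}$. Markov's inequality completes the proof. ∎

Once the particles have met, their steps are small compared with their distance, and they stay together.

**Lemma 11.** *W.h.p., $\zeta=s_2$, $r_{s_2}\le R$, and $\varpi_n\ge1-C/\log N$ for $s_1<n\le s_2$.*

*Proof.* Start at $\tau$ on the event of Lemma 10. Put $h=(2+r_\tau)^p$ and $b=1/(h\log N)$. Then $|D_\tau|\le b/\log N$ and $b\ge N^{-\varepsilon}$. Stop at $\zeta$, or when $|D_n|>b$, or when $r_n>r_\tau+1$.

Suppose first that $|D_n|\ge N^{-4}$. Then $\sigma_n^2\le2\theta_nD_n^2$, so the moves are $o(|D_n|)$. By Taylor's formula and (19),
$$\mathbb E\big[|D_{n+1}|^{1/2}\mid\mathcal F_n\big]-|D_n|^{1/2}\le(Ch|D_n|-c)\,\sigma_n^2|D_n|^{-3/2}\le-c'b^{-3/2}\sigma_n^2.$$
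If instead $|D_n|<N^{-4}$, then $|D_{n+1}|^{1/2}\le2N^{-2}$ and $c'b^{-3/2}\sigma_n^2\le N^{-2}$. Thus the stopped process
$$|D_n|^{1/2}+c'b^{-3/2}\sum_{\tau\le j<n}\sigma_j^2-3N^{-2}(n-\tau)$$
is a supermartingale. It starts at a value at most $(b/\log N)^{1/2}$ and runs for at most $N$ steps. So $|D_n|$ exceeds $b$ with probability at most $C(\log N)^{-1/2}$, and $\mathbb E\sum\sigma_j^2\le Cb^2$.

By (19) and Doob's inequality, the maximal displacement of either particle has mean at most $C(b+hb^2)\le C/\log N$. So w.h.p. we stop only at $\zeta$, with $|D_\zeta|\le b$ and $r_\zeta\le R$. By Lemma 9, $\zeta=s_2$ w.h.p. On $[\tau,s_2]$, the two values of $U$ differ by at most $Chb=C/\log N$. ∎

**Proposition 12.** *W.h.p. the algorithm is dispersed at a stopping time $N''\in[N,CN]$, with $g_{N''}\ge g_N-N^{-\kappa}$, and $\rho_n\ge\log N$ for some $n\in[N,N'']$.*

*Proof.* Assume (12) and the event of Lemma 11.

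*Step 1: the temperature winds up.* Before $s_2$ we have $r_n\le R$, so $\rho$ increases whenever it is below $-\frac12\log N$. Hence $\rho_{s_1}\ge-\log N$. With $\Lambda=N^{\xi_3-\xi_1}\log N/(1-\alpha)$,
$$t_1(s(u'))-t_1(s(u))=(u'-u+o(1))\Lambda.$$
Lemma 11 gives the increase of $\rho$ on $[s_1,s_2]$, and each later step lowers $\rho$ by at most $\alpha\gamma_{n,1}$. So for $s_2\le n\le s_4$,
$$\begin{aligned}\rho_n/\Lambda&\ge(1-\alpha)(\xi_3-\xi_2-2\varepsilon)-\alpha(1-\xi_3+\xi_2+4\varepsilon)-o(1)\\&=\xi_3-\xi_2-\alpha-2\varepsilon(1+\alpha)-o(1)\ \ge\ \varepsilon.\end{aligned}\tag{20}$$
This is where the condition $\xi_3-\xi_2>\alpha$ is needed.

*Step 2: the covariance explodes.* By (11) and (P4), $1\vee r_n^2\vee G_n$ grows by a factor at most $e^n$ in step $n$. The same estimate gives $U(Y_n^{(2)})\le e^{Cn^2}$. Together with (12), this shows that
$$\rho_{n-1}\ge3\log n\quad\Longrightarrow\quad X_n^{(2)}=Y_n^{(2)}\ \text{ and }\ a_n^{(2)}\ge1-n^{-3}.\tag{21}$$
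By (20), this applies for $s_2<n\le s_4$. In particular, $\theta_n\ge cN^{1-\xi_3+2\varepsilon}$ on $[s_3,s_4]$.

The event $|Y_n^{(2)}-\mu_{n-1}|\ge\sigma_{n-1}/2$ has conditional probability at least $1/2$. By Azuma's inequality, w.h.p. it occurs at least $cN^{\xi_3}\log N$ times with $s_3<n<s_4$. Each time, (3) gives
$$\Gamma_n\ge(1-\gamma_{n,2})\Gamma_{n-1}\big(1+cN^{1-\xi_2-\xi_3+2\varepsilon}\big).$$
The last exponent is negative, and the factors $1-\gamma_{n,2}$ lower $\log\Gamma$ by $O(N^{1-\xi_2})$ in total. Hence, for fixed $K$ and large $N$,
$$\log\sigma_n\ge2N^{1-\xi_2+2\varepsilon}\qquad(s_4-1\le n\le KN).\tag{22}$$

*Step 3: the temperature comes down.* Let $N''$ be the first $n\ge s_4$ with $\rho_n\le-1$. For $s_2<n\le N''$ we have $\Delta_{n-1}\ge c$. So each step raises $U(X^{(1)})$ by at most $C\log n$, and $|X_n^{(1)}|\le n$.

By (12), (21), (22) and induction, no swap occurs in the steps $s_4<n\le N''\wedge KN$. Throughout this interval, $\log|X_n^{(2)}|\ge N^{1-\xi_2+2\varepsilon}$ and $\varpi_n\le\alpha/2$. Since $\rho_{s_4}\le t_1(2N)$, a large constant $K$ gives $N''\le KN$.

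The premise of (21) fails only in the last $O(N^{\xi_1}\log N)$ of these steps. So after $s_2$, both $g$ and $T^{(2)}$ lose at most $O(N^{\xi_1-\xi_3}\log N)$. This gives the bound on $g_{N''}$, and also $\theta_{N''}\ge1$. By (P3),
$$r_{N''}\le2|D_{N''}|\le CN^{\xi_2/2}\sigma_{N''}.$$
Lemma 7 gives (14) at $s_4$ and propagates it to $N''$. So the algorithm is dispersed at $N''$. ∎

### 5.5. Proof of Theorem 2

Suppose that the algorithm is dispersed at $N=n_0$, with $g_N\ge2$. Apply Propositions 8 and 12 alternately. The successive dispersed times satisfy $N_{k+1}\ge N_k^{1+\varepsilon}$. The losses of $g\wedge2$ total at most $2\sum_kN_k^{-\kappa}<1$, so the hypothesis $g\ge1$ persists.

The failure probabilities, including that of (11), total $O((\log N)^{-1/2})$. If no failure occurs, both conclusions of the theorem hold. It remains to reach such a state at a large time $N$, under the original law.

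*Arbitrary initial values.* Fix a large $N$, and then a sufficiently large $K$. The following event has positive probability.

- In step 1, proposals $Y_1^{(1)}\in[0,1]$ and $Y_1^{(2)}\in[2K,3K]$ are accepted.
- In each of the steps $2,\dots,N$, the swap is rejected, level 1 rejects a proposal in $[K,2K]$, and level 2 moves towards the origin by at most one.

In the steps $2,\dots,N$ we then have $\varpi_n\le\alpha/2$, $a_n^{(1)}\le1/2$ and $a_n^{(2)}=1$. Therefore $\rho_N\le-1$, $g_N\ge2$ and $\theta_N\ge1$. Moreover $X_N^{(2)}\ge K$ and $G_N\le CK^2$, while (P3) gives $r_N\le CN^{\xi_2/2}\sigma_N$. So the algorithm is dispersed at $N$.

*Probability close to one.* Take $X_0=(0,K)$, $\mu_0=0$, $\rho_0=1$, $T_0=(0,3)$ and
$$\Gamma_0=K^2e^{3t_3(N)/2}\prod_{n\le N}(1-\gamma_{n,2})^{-1}.$$
Assumption (B2) implies $\alpha<1/2$, so all proposal variances up to time $N$ are at least $K^2e^{t_3(N)}$. Except with probability $CNe^{-t_3(N)/2}$, all proposals in the first $N$ steps have modulus at least $2K$.

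Let $K\to\infty$ with $N$ fixed. By (13), the acceptance probabilities of these proposals and of the swaps tend to zero. If all are rejected, then for large $K$,
$$\rho_N\le-1,\qquad g_N\ge2,\qquad r_N=K\le\sigma_N,\qquad G_N\le K^2\big(e^{3t_3(N)/2}+3\big).$$
So the algorithm is dispersed at $N$. Taking first $N$ and then $K$ large makes the total failure probability as small as desired. ∎
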